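\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\newtheorem{thr}{Theorem}
\newtheorem{lemma}[thr]{Lemma}
\newtheorem{defi}[thr]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fR}{\mathfrak{R}_\phi}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Reward Compatibility in Linear MDPs:\\ The Horizon Exponent Lies Between $13/4$ and $10/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
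We study how much exploration is needed to estimate, within $\epsilon$, the compatibility of every linear reward with an expert's demonstrations in a Linear MDP of dimension $d$ and horizon $H$. Lazzati, Mutti and Metelli showed that $\tO(H^5d^2/\epsilon^2)$ episodes suffice. For the closely related problem of reward-free exploration, the best known bounds are $\tO(H^4d^2/\epsilon^2)$ and $\Omega(H^3d^2/\epsilon^2)$. We improve both ends, for both problems. We give an algorithm that uses $\tO(H^{10/3}d^2/\epsilon^2)$ episodes, plus a burn-in polynomial in $d$ and $H$. We also prove that $\Omega(H^{13/4}d^2/\epsilon^2)$ episodes are necessary when $d\ge4\sqrt H$. The optimal exponent of the horizon is therefore neither $3$ nor $4$, and exploring a Linear MDP for many rewards is polynomially harder than exploring it for one.
\end{abstract}

\textbf{Keywords:} Inverse Reinforcement Learning, Linear MDPs, Reward-Free Exploration, Sample Complexity, Lower Bounds

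\section{Introduction}

Inverse Reinforcement Learning (IRL) asks which rewards explain the behavior of an expert \citep{ng}. Usually many rewards do, and the set of all of them \citep{metelli} cannot be learned efficiently in large state spaces. For this reason, \citet{lazzati24,lazzati25} score each reward by how suboptimal the expert is under it. They call this score the \emph{(non)compatibility}, and they call the task of thresholding it \emph{IRL classification}.

The main theorem of \citet{lazzati25} shows that, in a Linear MDP, all the scores can be estimated within $\epsilon$ from $\tO(H^3d\log(1/\delta)/\epsilon^2)$ demonstrations and $\tO(H^5d(d+\log(1/\delta))/\epsilon^2)$ exploration episodes. Their exploration bound for tabular MDPs is minimax optimal, but the one for Linear MDPs has no matching lower bound.

That bound is inherited from the Reward-Free Exploration (RFE) algorithm of \citet{wagenmaker}, and the horizon dependence of RFE is itself unresolved. To our knowledge, the best results are those of \citet{hu}: an upper bound of $\tO(H^4d^2/\epsilon^2)$ and a lower bound of $\Omega(H^3d^2/\epsilon^2)$. The exponent $3$ is the natural guess. It is correct for tabular RFE, and also for a Linear MDP with one known reward \citep{he,agarwal}. Moreover, \citet{wagenmaker} conjectured that reward-free upper bounds and single-reward lower bounds can be made to match in $H$. We show that the exponent is strictly between $3$ and $4$.

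\textbf{Contributions.}~~Table~\ref{tab} compares our results with earlier ones.
\begin{itemize}
\item We prove that IRL classification and RFE both require $\Omega(H^{13/4}d^2/\epsilon^2)$ episodes. For RFE, this holds even for $\sqrt H$ rewards known in advance (Section~\ref{sec:lower}).
\item We give an algorithm that solves both problems with $\tO(H^{10/3}d(d+\log(1/\delta))/\epsilon^2)$ episodes, up to a burn-in term. It relies on a chaining argument over time scales, and on a regression whose weights depend on the observed next state (Section~\ref{sec:upper}).
\item We note that a standard concentration argument reduces the number of demonstrations to $\mathcal O(H^2(d+\log(1/\delta))/\epsilon^2)$.
\end{itemize}
We do not determine the exact exponent. The gap between the bounds shrinks from $H$ to $H^{1/12}$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{||l|l|c|c||}
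\hline
 & Problem & Upper bound & Lower bound\\
\hline\hline
\citet{lazzati25} & IRL classification & $H^5d^2/\epsilon^2$ & --\\
\citet{wagenmaker} & RFE & $H^5d^2/\epsilon^2$ & $H^2d^2/\epsilon^2$\\
\citet{hu} & RFE & $H^4d^2/\epsilon^2$ & $H^3d^2/\epsilon^2$\\
This paper & both & $H^{10/3}d^2/\epsilon^2$ & $H^{13/4}d^2/\epsilon^2$\\
\hline
\end{tabular}
\caption{Exploration episodes in Linear MDPs, for constant $\delta$. Logarithmic factors and terms of lower order in $1/\epsilon$ are omitted. Our lower bound assumes $d\ge4\sqrt H$.}
\label{tab}
\end{table}

\section{Preliminaries}

\textbf{Notation.}~~We write $[n]=\{1,\dots,n\}$ and $\|v\|_A^2=v^\top Av$. The symbol $\lesssim$ hides absolute constants, and $\tO$ also hides powers of the logarithms of $d$, $H$, $1/\epsilon$ and $\log(1/\delta)$. The map $\clip$ is the projection of $\RR$ onto $[-H,H]$.

\textbf{Linear MDPs.}~~We adopt the model of \citet{lazzati25}, which goes back to \citet{jinlinear}. There is a measurable state space $\cS$, a finite action set $\cA$ of any size, a horizon $H$, and an initial state $s_0$. We write $x=(s,a)$. A known feature map $\phi:\cS\times\cA\to\RR^d$ satisfies $\|\phi(x)\|_2\le1$. The transitions are $p_h(\cdot|x)=\dotp{\phi(x),\mu_h(\cdot)}$, where $\mu_h$ is an unknown vector of signed measures whose total variations satisfy $\||\mu_h|(\cS)\|_2\le\sqrt d$. For bounded $f:\cS\to\RR$, let
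\[
\mu_hf=\int f\,d\mu_h,\qquad P_hf(x)=\dotp{\phi(x),\mu_hf},\qquad \Var_hf=P_h(f^2)-(P_hf)^2 .
\]
Note that $\|\mu_hf\|_2\le\sqrt d\|f\|_\infty$. The class $\fR$ consists of the rewards $r_h(x)=\dotp{\phi(x),\theta_h}\in[-1,1]$ with $\|\theta_h\|_2\le\sqrt d$.

Policies are Markov and may be randomized. For any sequence $g=(g_h)_{h\in[H]}$ of bounded functions on $\cS\times\cA$, linear or not, we put
\[
J^\pi(g)=\E_\pi\sum_{h\in[H]}g_h(x_h),\qquad J^*(g)=\sup_\pi J^\pi(g).
\]
Operations on such sequences are applied stage by stage. The optimal value functions of a reward $r$ are denoted by $V_h^*$, with $V^*_{H+1}=0$.

\textbf{RFE.}~~An algorithm is $(\epsilon,\delta)$-PAC for RFE \citep{jinrfe} if, after exploring for $\tau$ episodes, it returns policies $\widehat\pi_r$ such that, with probability at least $1-\delta$, $J^*(r)-J^{\widehat\pi_r}(r)\le\epsilon$ for all $r\in\fR$.

\textbf{IRL classification.}~~Let $\pi^E$ be the expert's policy, whose suboptimality under the true reward lies in a known interval $[L,U]$. The (non)compatibility of $r$ is
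\[
\overline\cC(r)=\dist\big(J^*(r)-J^{\pi^E}(r),\,[L,U]\big).
\]
The optimal expert is the case $L=U=0$. Rewards are classified by comparing an estimate of $\overline\cC(r)$ with a threshold.

\begin{defi}[\citealp{lazzati25}]
An algorithm that receives $\tau^E$ independent trajectories of $\pi^E$ and explores for $\tau$ episodes is $(\epsilon,\delta)$-PAC for IRL classification if, with probability at least $1-\delta$, its output satisfies $|\widehat\cC(r)-\overline\cC(r)|\le\epsilon$ for all $r\in\fR$.
\end{defi}

\section{Limitations of Exploring for Many Rewards}\label{sec:lower}

In this section, we show that the single-reward rate $H^3d^2/\epsilon^2$ cannot be attained.

\begin{thr}[Lower Bound]\label{thr:lower}
There is an absolute constant $c>0$ with the following property. Let $H\ge1/c$, $d\ge4\sqrt H$, $\epsilon\in(0,1]$ and $\delta\le1/8$. There is a family of Linear MDPs, with common states, actions and features, on which:
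\begin{itemize}
\item[(i)] every $(\epsilon,\delta)$-PAC algorithm for IRL classification with optimal expert has $\tau\ge cH^{13/4}d^2/\epsilon^2$, whatever $\tau^E$ is;
\item[(ii)] the same bound holds for RFE, even if only a known list of at most $\sqrt H$ rewards with values in $[0,1]$ has to be handled.
\end{itemize}
\end{thr}

The construction has one task for each line of a finite plane, and the points of the plane are stages. While pursuing one task, the learner also observes the parameters of the tasks whose lines cross the current one. We make these side observations very noisy by giving them a large base probability. Two lines cross at most once, so the large base probability does not help the agent reach its goal.

\begin{proof}
\emph{Parameters.} By Bertrand's postulate there is a prime $q\in[H^{1/4}/4,H^{1/4}/2]$. Since $H$ is large, $q\ge13$. Let $\mathcal L$ be the set of the $q^2$ non-vertical lines of $\mathbb F_q^2$. Each line has $q$ points, each point lies on $q$ lines, and two lines share at most one point. We identify the points with $1,\dots,q^2$.

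The states are the initial state $\mathsf o$ and, for each $\ell\in\mathcal L$, a waiting state $\mathsf w_\ell$, an active state $\mathsf z_\ell$, and a goal $\mathsf g_\ell$. Thus $|\cS|=3q^2+1\le\sqrt H$. Put $n=d-2|\cS|\ge d/2$ and $\alpha=80\epsilon/(nHq^2)$. Then
\begin{equation}\label{eq:alpha}
n\alpha\le\frac1{2q^2},\qquad 2n\alpha H\le1 .
\end{equation}
An action is a pair $(j,u)$ with $j\in\mathcal L\cup\{\text{stay}\}$ and $u\in\{\pm1\}^n$. An instance is indexed by sign vectors $\zeta^\ell_{k,v}\in\{\pm1\}^n$, for $\ell\in\mathcal L$, $k\in[q^2]$ and $v\in\ell$.

\emph{Dynamics.} An episode begins with $q^2$ windows. Each window has $q^2+2$ stages, which we number $-1,0,1,\dots,q^2$. In window $k$, the state changes only as follows.
\begin{itemize}
\item At stage $-1$, an action with $j=\ell$ leads to $\mathsf w_\ell$.
\item If $v$ is the $i$-th smallest point of $\ell$, then at stage $v-1$ the state $\mathsf w_\ell$ moves to $\mathsf z_\ell$ with probability $1/(q-i+1)$.
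\item At stage $v\ge1$, the state $\mathsf z_{\ell'}$ moves to $\mathsf g_\ell$, for each line $\ell\ni v$, with probability
\[
\bar p_{\ell'\ell}+\alpha\dotp{u,\zeta^\ell_{k,v}},\qquad\text{where }\bar p_{\ell\ell}=\frac1{q^2}\text{ and }\bar p_{\ell'\ell}=\frac1{4q}\text{ for }\ell'\ne\ell .
\]
Otherwise it moves to $\mathsf o$.
\end{itemize}
By \eqref{eq:alpha}, the probability of $\mathsf g_\ell$ in the last item is at least $\bar p_{\ell'\ell}/2$, and that of $\mathsf o$ is at least $1/2$. In the $H_1\ge H/2$ stages after the last window, every state is absorbing. Every window starts in $\mathsf o$ or in a goal. An agent that selects $\ell$ becomes active exactly once in that window, at a uniformly random point of $\ell$.

\emph{Linearity.} Let $\mathrm{next}(x)$ be the state that $x$ leads to at stage $-1$, and set
\[
\phi(x)=\tfrac1{\sqrt3}\big(e_s,\ e_{\mathrm{next}(x)},\ \mathbf 1\{s\text{ is active}\}\,u/\sqrt n\big)\in\RR^d .
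\]
At stage $-1$, give coordinate $s'$ of the second block the measure $\sqrt3\,\delta_{s'}$. At the other stages, give coordinate $s$ of the first block $\sqrt3$ times the transition law of $s$ for $\alpha=0$. At a stage $v\ge1$ of window $k$, also give coordinate $i$ of the third block the measure $\alpha\sqrt{3n}\sum_{\ell\ni v}\zeta^\ell_{k,v,i}(\delta_{\mathsf g_\ell}-\delta_{\mathsf o})$. All other coordinates are zero. This reproduces the dynamics, and $\||\mu_h|(\cS)\|_2^2\le3|\cS|+12n^2q^2\alpha^2\le d$.

\emph{Values.} Let $r^\ell\in\fR$ pay $1$ in $\mathsf g_\ell$ during the last $H_1$ stages, and $0$ otherwise. For an array $\mathbf u=(\mathbf u_{k,v})_{k\in[q^2],v\in\ell}$ of vectors in $[-1,1]^n$, define
\[
m_k(\mathbf u)=\frac1{q^2}+\frac\alpha q\sum_{v\in\ell}\dotp{\mathbf u_{k,v},\zeta^\ell_{k,v}}\in\Big[\frac1{2q^2},\frac3{2q^2}\Big],
\qquad F_\ell(\mathbf u)=H_1\Big(1-\prod_{k}\big(1-m_k(\mathbf u)\big)\Big).
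\]
Given a policy $\pi$, let $\mathbf u^\pi_{k,v}$ be the mean of $u$ under $\pi$ in state $\mathsf z_\ell$, at stage $v$ of window $k$. Whatever the past, selecting $\ell$ in window $k$ leads to $\mathsf g_\ell$ with probability $m_k(\mathbf u^\pi)$. Selecting another line does so with probability at most $\frac1q(\frac1{4q}+\frac1{2q^2})\le\frac1{2q^2}$. Hence
\begin{equation}\label{eq:value}
J^\pi(r^\ell)\le F_\ell(\mathbf u^\pi),
\end{equation}
with equality if $\pi$ selects $\ell$ until it reaches $\mathsf g_\ell$ and then stays. The derivative of $F_\ell$ in each $m_k$ is at least $H_1(1-\frac3{2q^2})^{q^2}\ge H/10$. Therefore
\begin{equation}\label{eq:gap}
F_\ell(\zeta^\ell)-F_\ell(\mathbf u)\ge\frac{H\alpha}{10q}\|\zeta^\ell-\mathbf u\|_1=\frac{8\epsilon}{nq^3}\|\zeta^\ell-\mathbf u\|_1 ,
\end{equation}
and $J^*(r^\ell)=F_\ell(\zeta^\ell)$.

\emph{A PAC algorithm recovers most signs.} In case (ii), let $\widehat\zeta^\ell$ be the array of signs of $\mathbf u^\pi$, where $\pi$ is the policy returned for $r^\ell$. On the success event, \eqref{eq:value} and \eqref{eq:gap} show that at most $1/8$ of the $nq^3$ entries of $\widehat\zeta^\ell$ are wrong.

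In case (i), define a reward $r^{\ell,\mathbf u}$ for each sign array $\mathbf u$. It equals $r^\ell$ plus the penalty $-\frac12(1-\dotp{u,\mathbf u_{k,v}}/n)$, applied in every active state at each stage $v\in\ell$ of each window $k$. The penalty is linear in $\phi$, with a parameter of squared norm $\frac34(q^2+1)\le d$. So $r^{\ell,\mathbf u}\in\fR$.

Under this reward, the optimal values of $\mathsf o$ and of the goals lie in $[0,H]$, and they all coincide except for that of $\mathsf g_\ell$. Thus deviating from $\mathbf u_{k,v}$ in $i$ coordinates costs $i/n$ and gains at most $2i\alpha H\le i/n$. Some optimal policy therefore never deviates, and \eqref{eq:value} gives $J^*(r^{\ell,\mathbf u})=F_\ell(\mathbf u)$.

Let the expert always play one fixed action with $j=\text{stay}$, which is optimal for the zero reward. Its demonstrations do not depend on $\zeta$, and $\overline\cC(r^{\ell,\mathbf u})=F_\ell(\mathbf u)$. Let $\widehat\zeta^\ell$ maximize $\widehat\cC(r^{\ell,\mathbf u})$ over $\mathbf u$. On the success event, $F_\ell(\zeta^\ell)-F_\ell(\widehat\zeta^\ell)\le2\epsilon$. Each wrong sign contributes $2$ to the norm in \eqref{eq:gap}, so again at most $1/8$ of the entries are wrong.

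In both cases, the expected fraction of wrong entries of $\widehat\zeta$ is at most $1/8+\delta\le1/4$.

\emph{Information.} Let $\mathbb P_\zeta$ be the law of the whole interaction. Let $\zeta^{(i)}$ be $\zeta$ with its $i$-th entry flipped, for $i\in[nq^5]$. Flipping an entry of $\zeta^\ell_{k,v}$ affects only the active transitions at stage $v$ of window $k$, where it moves mass $2\alpha$ between $\mathsf g_\ell$ and $\mathsf o$. Since $\mathrm{KL}\le\chi^2$, one such transition from $\mathsf z_{\ell'}$ has divergence at most
\[
4\alpha^2(2/\bar p_{\ell'\ell}+2)\le16\alpha^2/\bar p_{\ell'\ell}.
\]
We have $\sum_{\ell\ni v}1/\bar p_{\ell'\ell}\le5q^2$, and an episode has at most $q^2$ active transitions. The chain rule then gives, for every $\zeta$,
\[
\frac1{nq^5}\sum_i\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_{\zeta^{(i)}})\le\frac{\tau q^2\cdot n\cdot80\alpha^2q^2}{nq^5}=\frac{80\alpha^2\tau}q .
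\]
We conclude by Assouad's argument. For uniform $\zeta$, entry $i$ is misestimated with probability at least $\frac12\E_\zeta[1-\mathrm{TV}(\mathbb P_\zeta,\mathbb P_{\zeta^{(i)}})]$. Averaging over $i$, Pinsker's and Jensen's inequalities yield $\frac14\ge\frac12(1-\sqrt{40\alpha^2\tau/q})$. That is,
\[
\tau\ge\frac q{160\alpha^2}=\frac{n^2H^2q^5}{160\cdot80^2\,\epsilon^2}\gtrsim\frac{H^{13/4}d^2}{\epsilon^2}.\qedhere
\]
\end{proof}

\section{Learning Compatible Rewards in Linear MDPs}\label{sec:upper}

In this section, we collect some tools, describe the algorithm, and bound its sample complexity.

\subsection{Building Blocks}

The algorithm has an integer parameter $N\ge3$. We put
\[
\beta=d\log N+\log(1/\delta),\qquad\Gamma=2H\beta,
\]
and assume that $N\ge\Gamma^{c_0}$ for a large absolute constant $c_0$. We write $\poly$ for any quantity bounded by $\Gamma^C$, with $C$ an absolute constant that does not depend on $c_0$. In particular, $\poly\le N^{1/10}$. ``With high probability'' (w.h.p.) means with probability $1-\mathcal O(\delta/N^2)$. We use only $\poly$ such events, so they hold together with probability at least $1-\delta/2$.

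\textbf{Value functions.}~~Let $\cV$ be the set of functions $s\mapsto\clip(\max_a\dotp{\phi(s,a),\vartheta})$ with $\|\vartheta\|_2\le2H\sqrt d$. It contains $V_h^*$ for all $r\in\fR$ and all $h$. Fix a $1/N$-net $\cV_0\subset\cV$ in the sup norm, with $0\in\cV_0$ and $\log|\cV_0|\lesssim d\log N$. Let $[V]$ be a point of $\cV_0$ nearest to $V$. Finally, let
\[
\cF=\{W-c:\ W\in\cV_0,\ c\in\mathbb Z,\ |c|\le H\}.
\]

\textbf{Weighted regression.}~~Consider $n$ adaptively collected episodes and a regularizer $\lambda>0$. Let $w_{t,h}\in[0,1]$ be weights, each chosen before $s_{t,h+1}$ is drawn. With $\phi_{t,h}=\phi(x_{t,h})$, define
\begin{gather*}
\Lambda_{t,h}=\lambda I+\sum_{i<t}w_{i,h}\phi_{i,h}\phi_{i,h}^\top,\qquad\Lambda_h=\Lambda_{n+1,h},\qquad
\widehat\mu_hf=\Lambda_h^{-1}\sum_tw_{t,h}\phi_{t,h}f(s_{t,h+1}),\\
\eta_{t,h}(f)=f(s_{t,h+1})-P_hf(x_{t,h}),\qquad S_h(f)=\sum_tw_{t,h}\phi_{t,h}\eta_{t,h}(f).
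\end{gather*}
Since $\widehat\mu_hf-\mu_hf=\Lambda_h^{-1}(S_h(f)-\lambda\mu_hf)$, we have
\begin{equation}\label{eq:ridge}
\|\widehat\mu_hf-\mu_hf\|_{\Lambda_h}\le\|S_h(f)\|_{\Lambda_h^{-1}}+\sqrt{\lambda d}\,\|f\|_\infty .
\end{equation}
We also use the elliptical potential inequality, valid when every summand is at most $1$:
\begin{equation}\label{eq:pot}
\sum_tw_{t,h}\|\phi_{t,h}\|^2_{\Lambda_{t,h}^{-1}}\le2\log\det(\Lambda_h/\lambda)\le2d\log(1+n/\lambda).
\end{equation}

The next three lemmas use standard arguments. The first follows the recursion of \citet{dani}. What matters for us is that the confidence term is paid only once for all stages.

\begin{lemma}\label{lem:self}
Fix $z>0$ and functions $f_1,\dots,f_H$ with values in $[-R,R]$. With probability at least $1-e^{-z}$,
\[
\sum_h\|S_h(f_h)\|^2_{\Lambda_h^{-1}}\le2R^2z+\sum_{t,h}w_{t,h}^2\|\phi_{t,h}\|^2_{\Lambda_{t,h}^{-1}}\,\eta_{t,h}(f_h)^2 .
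\]
\end{lemma}
\begin{proof}
Consider one update $\Lambda'=\Lambda+w\phi\phi^\top$ and $S'=S+w\eta\phi$. Put $a=\|\phi\|^2_{\Lambda^{-1}}$, $y=\phi^\top\Lambda^{-1}S$ and $c=w/(1+wa)\le w\le1$. The Sherman--Morrison formula gives
\[
\|S'\|^2_{\Lambda'^{-1}}-\|S\|^2_{\Lambda^{-1}}=(2c\eta y-cy^2)+wca\eta^2 .
\]
Given the past, $\eta$ is centered and lies in an interval of length $2R$. By Hoeffding's lemma, $\exp((2c\eta y-cy^2)/(2R^2))$ has conditional mean at most $\exp((c^2-c)y^2/(2R^2))\le1$. Multiply over all $(t,h)$ in chronological order and apply Markov's inequality.
\end{proof}

The second lemma is a telescoping bound of the kind used by \citet{mvp}. It holds under every policy.

\begin{lemma}\label{lem:var}
Let $f_1,\dots,f_{H+1}:\cS\to[-H,H]$ satisfy $P_hf_{h+1}(s,a)\le f_h(s)+c_h$ for all $(s,a,h)$, with constants $c_h\ge0$. Then $J^*\big((\Var_hf_{h+1})_h\big)\le4H^2+4H\sum_hc_h$.
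\end{lemma}
\begin{proof}
Let $y_h=H-f_h\in[0,2H]$. Then $y_h-P_hy_{h+1}\le c_h$, so $y_h^2-(P_hy_{h+1})^2\le4Hc_h$. Hence $\Var_hf_{h+1}\le P_h(y_{h+1}^2)-y_h^2+4Hc_h$, which telescopes in expectation.
\end{proof}

\begin{lemma}\label{lem:vi}
Let $r$ be any reward with values in $[-1,1]$, and let $u_1,\dots,u_H\in\RR^d$. Put $\widehat V_{H+1}=0$ and $\widehat V_h(s)=\clip(\max_a\{r_h(s,a)+\dotp{\phi(s,a),u_h}\})$. Let $\widehat\pi$ play a maximizing action, and let $e_h=|\dotp{\phi,u_h}-P_h\widehat V_{h+1}|$. Then, for all $\pi$ and $h$,
\[
|\widehat V_1(s_0)-J^*(r)|\le J^*(e),\qquad J^*(r)-J^{\widehat\pi}(r)\le2J^*(e),\qquad\E_\pi(\widehat V_h-V_h^*)^2(s_h)\le HJ^*(e^2).
\]
\end{lemma}
\begin{proof}
Let $\Xi_h$ be the optimal value function of the reward $e$. Clipping is nonexpansive and fixes the true values. Backward induction therefore gives $|\widehat V_h-V_h^*|\le\Xi_h$ and $|\widehat V_h-V_h^{\widehat\pi}|\le\Xi_h$, which proves the first two claims. Let $\pi'$ follow $\pi$ before stage $h$ and be optimal for $e$ from then on. By Jensen's inequality, $\E_\pi\Xi_h(s_h)^2\le\E_{\pi'}(\sum_{t\ge h}e_t(x_t))^2\le HJ^*(e^2)$.
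\end{proof}

\textbf{Coarse exploration.}~~We import one result, the guarantee of \textsc{CoverTraj} \citep[Theorem~2 and Corollary~2]{wagenmaker}, also restated in \citet[Appendix~B]{sherman}. The procedure takes a stage $h$, a failure probability $\delta'$, and tolerances $\gamma_1,\dots,\gamma_m\in(0,1]$. It runs at most $Q\sum_i2^i\gamma_i^{-2}$ episodes, where $Q$ is a fixed polynomial in $d$, $H$, $m$, $\log(1/\delta')$ and $\max_i\log(1/\gamma_i)$. It returns a partition $X_1,\dots,X_{m+1}$ of the unit ball such that, with probability at least $1-\delta'$,
\[
\sup_\pi\mathbb P_\pi(\phi(x_h)\in X_i)\le2^{1-i}\quad(i\le m+1),\qquad\sup_{v\in X_i}\|v\|^2_{G^{-1}}\le\gamma_i^2\quad(i\le m).
\]
Here $G=I+\sum\phi\phi^\top$, summed over the stage-$h$ data that it collected.

Call a class of functions \emph{small} if it has an $\mathcal O(1/N)$-net in the sup norm whose log-cardinality is $\poly$.

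\begin{lemma}\label{lem:cover}
For $n\le N$, there is a procedure $\textsc{Cover}(n)$ that runs $n$ episodes and has the following properties w.h.p. Let $G_h$ and $\widehat\mu_h^0$ be the matrix $\Lambda_h$ and the estimator $\widehat\mu_h$ of its data, with unit weights and $\lambda=1$.
\begin{itemize}
\item[(a)] $J^*\big((\|\phi\|^2_{G_h^{-1}})_h\big)\le\poly/n$.
\item[(b)] $\|\widehat\mu^0_hf-\mu_hf\|_{G_h}\le\poly$ for all $h$ and all $f$ in a small class, fixed in advance, of functions bounded by $4H^2$.
\item[(c)] Fix in advance a small class of functions $\cS\times\cA\to[0,1]$. For every reward $g$ with components in this class, the data yield an estimate of $J^*(g)$ and a policy for $g$, both with error at most $\poly/\sqrt n$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Run \textsc{CoverTraj} at each stage with $\gamma_i^2=2^{i-m}$. For $m\le\log_2N$ this costs at most $\poly\cdot2^m$ episodes. Take the largest $m$ that fits the budget, and fill the remaining episodes arbitrarily. If no $m\ge1$ fits, then $n\le\poly$ and the claim is trivial. Otherwise,
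\[
\E_\pi\|\phi(x_h)\|^2_{G_h^{-1}}\le\sum_{i\le m}2^{1-i}2^{i-m}+2^{-m}=(2m+1)2^{-m}\le\poly/n.
\]
(b) Apply Lemma~\ref{lem:self} to each stage and each point of the net, and use \eqref{eq:ridge} and \eqref{eq:pot}. Moving to the net changes $\|S_h(f)\|_{G_h^{-1}}$ by $\mathcal O(1)$.

(c) Apply Lemma~\ref{lem:vi} with $u_h=\widehat\mu_h^0\widehat V_{h+1}$. Since $\|u_h\|_2\le nH$, the functions $\widehat V_h$ lie in a small class fixed in advance. By (b), $e_h\le\poly\cdot\|\phi\|_{G_h^{-1}}$. Part (a) and Cauchy--Schwarz give $J^*(e)\le\poly/\sqrt n$.
\end{proof}

\subsection{Algorithm}

The exploration phase builds three estimators. The first is coarse. The second is accurate on state-action pairs that the data cover well. The third is meant for the remaining pairs, and its error shrinks with the variance at the queried pair. From now on, $\lambda=N^{-4}$ outside \textsc{Cover}.

\textbf{Exploration phase, Step 1.}~~Run $\textsc{Cover}(N)$. By Lemma~\ref{lem:cover}, there are a known $B=\poly$ and an absolute constant $c_1$ such that, w.h.p., the functions $b_h=B\|\phi\|_{G_h^{-1}}$ satisfy
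\begin{equation}\label{eq:coarse}
J^*(b^2)\le\Gamma^{c_1}/N,\qquad\text{and}\qquad\|\widehat\mu^0_hf-\mu_hf\|_{G_h}\le B\ \text{ for all }f\in\cV_0\cup\{f'^{\,2}:f'\in\cF\}.
\end{equation}
For $f\in\cF$, let $\sigma_h(x,f)\in[2H]$ be the least positive integer whose square is at least
\[
\min\{4H^2,\ \dotp{\phi(x),\widehat\mu_h^0(f^2)}+b_h(x)\}.
\]
Under \eqref{eq:coarse},
\begin{equation}\label{eq:sigma}
P_h(f^2)(x)\le\sigma_h(x,f)^2\le2+2P_h(f^2)(x)+4b_h(x).
\end{equation}

\textbf{Exploration phase, Step 2.}~~Let $\kappa=H^{1/3}d\log N/N\le1$. Collect $N$ new episodes for a weighted regression. In episode $t$, define the reward
\[
g_{t,h}(x)=\min\{1,\|\phi(x)\|^2_{\Lambda_{t,h}^{-1}}/\kappa\},
\]
and play the policy that Lemma~\ref{lem:cover}(c) computes for it from the data of Step~1. These rewards lie in the small class $\{\min\{1,\phi^\top A\phi\}:0\preceq A\preceq N^5I\}$, so all the policies are $1$-optimal w.h.p. Use the weights $w_{t,h}=\min\{1,\kappa/\|\phi_{t,h}\|^2_{\Lambda_{t,h}^{-1}}\}$, which ensure that
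\begin{equation}\label{eq:lev}
w_{t,h}\|\phi_{t,h}\|^2_{\Lambda_{t,h}^{-1}}=\kappa\,g_{t,h}(x_{t,h})\le\kappa .
\end{equation}
Below, $\Lambda_h$, $S_h$, $\eta_{t,h}$ and $\widehat\mu_h$ refer to this regression.

\textbf{Exploration phase, Step 3.}~~For $f\in\cF$, define a weight function on next states by
\[
\omega_{h,x,f}(s')=1+|f(s')|/\sigma_h(x,f)\in[1,3H].
\]
It belongs to the finite set $\Omega=\{1+|f|/\sigma:f\in\cF,\ \sigma\in[2H]\}$. By \eqref{eq:sigma} and $|f|\le2H$,
\begin{equation}\label{eq:omega}
P_h(\omega_{h,x,f}^2)(x)\le4,\qquad f^2\le2H\sigma_h(x,f)\,\omega_{h,x,f}.
\end{equation}
An \emph{experiment} consists of a policy and a rule that labels each $(h,x)$ with some $f\in\cF$. We construct $T=\lceil\Gamma^{c_1+2}\rceil$ experiments. For $t\le T$, a \emph{$t$-batch} consists of $t$ independent episodes, one from each of the first $t$ experiments.

Fix a $t$-batch and a stage $h$. Let $(x_i,s_i')$ be the stage-$h$ transition of episode $i$, and let $f_i$ be the label that rule $i$ gives to $(h,x_i)$. Put $\phi_i=\phi(x_i)$ and $\omega_i=\omega_{h,x_i,f_i}$. For $\|v\|_2\le1$, $f\in\cF$ and $\omega\in\Omega$, define
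\begin{gather*}
A=\lambda I+\sum_i\phi_i\phi_i^\top,\qquad M(s')=\lambda I+\sum_i\omega_i(s')\phi_i\phi_i^\top\succeq A,\\
\chi(v)=\big(1+3H\|v\|^2_{A^{-1}}\big)^{-1/2},\qquad\nu(v)=\frac{\|v\|^2_{A^{-1}}}{1+\|v\|^2_{A^{-1}}},\qquad
a_i(v)=\chi(v)\,\omega_i(s_i')\,v^\top M(s_i')^{-1}\phi_i,\\
Y(v,f)=\sum_ia_i(v)f(s_i'),\qquad D(v,\omega)=\sum_ia_i(v)^2\,\omega(s_i').
\end{gather*}
Thus each next state has its own design matrix. We will see that $Y(v,f)$ estimates $\chi(v)\dotp{v,\mu_hf}$, and that $D$ controls its variance. Taking the expectation over a fresh $t$-batch, let
\[
\gamma_{t,h}(x,f)=\E\big[D(\phi(x),\omega_{h,x,f})+\nu(\phi(x))\big].
\]
For $t=0,\dots,T-1$, construct experiment $t+1$ as follows.
\begin{enumerate}
\item Average $\poly$ fresh $t$-batches to get estimates $\widehat\gamma_{t,h}(x,f)$ with uniform error at most $1/T$.
\item Let rule $t+1$ pick a maximizer in $\widehat\gamma_{t,h}(x)=\max_{f\in\cF}\widehat\gamma_{t,h}(x,f)$.
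\item Use a fresh run of $\textsc{Cover}(\poly)$ to get a policy $\pi_{t+1}$ for the reward $\widehat\gamma_t$ and an estimate of $J^*(\widehat\gamma_t)$, both with error at most $1/T$.
\end{enumerate}
Let $t^*$ be the round with the smallest estimate, and put $\psi_h(x)=1+T\widehat\gamma_{t^*,h}(x)$. Collect $\lfloor N/T\rfloor$ fresh $t^*$-batches. Let $\overline Y_h$ and $\overline\chi_h$ be the averages of $Y$ and $\chi$ over them at stage $h$. For a large absolute constant $C$, put
\[
\rho_h(x,f)=C\sqrt{\beta H\sigma_h(x,f)\psi_h(x)/N}.
\]

\textbf{Classification phase.}~~Given $r\in\fR$, set $\widehat V_{H+1}=0$. For $h=H,\dots,1$, let $W_{h+1}=[\widehat V_{h+1}]$. Let $\mathcal K_h$ be the closed convex set of all $u\in\RR^d$ such that $\|u\|_2\le H\sqrt d$, $\|u-\widehat\mu_h^0W_{h+1}\|_{G_h}\le B$, and
\[
\big|\overline Y_h(\phi(x),W_{h+1}-c)-\overline\chi_h(\phi(x))\,(\dotp{\phi(x),u}-c)\big|\le\rho_h(x,W_{h+1}-c)
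\]
for all $x$ and all integers $|c|\le H$. Let $u_h$ be the projection of $\widehat\mu_hW_{h+1}$ onto $\mathcal K_h$ in the norm $\|\cdot\|_{\Lambda_h}$, or $u_h=0$ if $\mathcal K_h$ is empty. Put
\[
\widehat V_h(s)=\clip\big(\max_a\dotp{\phi(s,a),\theta_h+u_h}\big),
\]
which lies in $\cV$, and let $\widehat\pi_r$ play a maximizing action. Let $\widehat J^E(r)$ be the average return of the demonstrations. The algorithm outputs $\widehat\pi_r$ and
\[
\widehat\cC(r)=\dist\big(\widehat V_1(s_0)-\widehat J^E(r),\,[L,U]\big).
\]

\subsection{Sample Complexity}

\begin{thr}[Upper Bound]\label{thr:upper}
Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $U\ge L\ge0$. For a suitable $N$, the algorithm above is $(\epsilon,\delta)$-PAC for both IRL classification and RFE in every Linear MDP, with
\[
\tau^E\le\mathcal O\Big(\frac{H^2}{\epsilon^2}\Big(d+\log\frac1\delta\Big)\Big),\qquad
\tau\le\tO\Big(\frac{H^{10/3}d}{\epsilon^2}\Big(d+\log\frac1\delta\Big)+\Big(Hd+H\log\frac1\delta\Big)^{c_0}\Big),
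\]
where $c_0$ is an absolute constant.
\end{thr}

The burn-in term contains no power of $1/\epsilon$, and no reachability assumption is needed. The bound on $\tau^E$ does not use the linearity of the transitions. It therefore also covers the two tabular settings of \citet{lazzati25}, with $d=|\cS||\cA|$ for unstructured rewards.

The proof needs two lemmas on Step~2 and two on Step~3. In all four, we condition on the success of Step~1.

\begin{lemma}\label{lem:design}
W.h.p., $J^*(g_{N+1})\lesssim H^{2/3}$.
\end{lemma}
\begin{proof}
The rewards $g_t$ are nonincreasing in $t$, and each policy played is $1$-optimal. By Azuma's inequality, w.h.p.,
\[
NJ^*(g_{N+1})\le\sum_{t\le N}J^*(g_t)\le N+\sum_{t,h}g_{t,h}(x_{t,h})+\mathcal O(H\sqrt{N\beta}).
\]
By \eqref{eq:lev} and \eqref{eq:pot}, the double sum is $\lesssim Hd\log N/\kappa=NH^{2/3}$. The last term is $\mathcal O(N)$.
\end{proof}

A separate union bound at each stage would give $H^3\beta$ in the next lemma. We do better because an optimal value function determines the preceding $m$ ones up to an error of $m$, whatever the reward.

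\begin{lemma}[Chaining over time scales]\label{lem:chain}
W.h.p., the following holds for every $r\in\fR$. If $W_2,\dots,W_{H+1}\in\cV_0$ satisfy $\sup_\pi\E_\pi(W_h-V_h^*)^2(s_h)\le N^{-3/4}$ for all $h$, then
\[
\sum_h\|\widehat\mu_hW_{h+1}-\mu_hW_{h+1}\|^2_{\Lambda_h}\lesssim H^{7/3}\beta\log^2(2H).
\]
\end{lemma}
\begin{proof}
For a sequence $f=(f_h)_h$, define the seminorm $\|f\|_*^2=\sum_{h\in[H]}\|S_h(f_{h+1})\|^2_{\Lambda_h^{-1}}$. By \eqref{eq:ridge}, it suffices to bound $\|W\|_*^2$. We use the following standard fact. If $X_t\in[0,R]$ are adapted, then with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:mult}
\textstyle\sum_tX_t\le2\sum_t\E[X_t\mid\text{past}]+Rz .
\end{equation}

\emph{The scales.} Let $K=\lceil\log_2(H+1)\rceil$ and $0\le k\le K$. Call $h\in[H+1]$ a $k$-anchor if $2^k$ divides $H+1-h$. Define, backwards in $h$,
\[
f_h^k=[V_h^*]\ \text{ if $h$ is a $k$-anchor},\qquad f^k_h(s)=\max_aP_hf^k_{h+1}(s,a)\ \text{ otherwise}.
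\]
Then $f^0_h=[V_h^*]$, $f^K=0$, and all these functions take values in $[-H,H]$. They have three further properties.
\begin{enumerate}
\item $\|f_h^k-V_h^*\|_\infty\le2^k$. Indeed, the error is at most $1/N$ at an anchor, and each backward step adds at most $\|r_h\|_\infty\le1$.
\item The sequence $f^k$ is determined by $\lfloor H/2^k\rfloor$ elements of $\cV_0$ and by the true transitions. As $r$ varies, it ranges over a deterministic set of log-cardinality $\lesssim\beta H/2^k$.
\item $J^*((\Var_hf^k_{h+1})_h)\le16H^2$. Indeed, $P_hf^k_{h+1}\le f_h^k$ if $h$ is not an anchor. At each of the $\lfloor H/2^k\rfloor$ anchors $h\le H$, we have $P_hf^k_{h+1}\le V_h^*+1+2^k\le f^k_h+3\cdot2^k$. So Lemma~\ref{lem:var} applies with $\sum_hc_h\le3H$.
\end{enumerate}

\emph{One scale.} Let $k<K$, so that $2^k\le H$, and let $f=f^k-f^{k+1}$. Take $z=C'\beta H/2^k$ for a large constant $C'$. By property~2, this pays for a union bound over all possible $f$ and all $k$.

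The variable $X_t=\sum_h\eta_{t,h}(f_{h+1})^2$ is at most $16H^3$. By property~3, its conditional mean is at most $64H^2$. Hence \eqref{eq:mult} gives $\sum_tX_t\lesssim NH^2+H^3z\lesssim NH^2$. By property~1, Lemma~\ref{lem:self} applies with $R=3\cdot2^k$. Together with \eqref{eq:lev}, it gives
\[
\|f^k-f^{k+1}\|_*^2\lesssim4^kz+\kappa NH^2\lesssim H^2\beta+H^{7/3}d\log N\lesssim H^{7/3}\beta .
\]
The triangle inequality yields $\|f^0\|_*^2\lesssim K^2H^{7/3}\beta$.

\emph{The remainder.} Fix $h$ and let $y=W_{h+1}-f^0_{h+1}$. It is a difference of two elements of $\cV_0$, so a union bound over $y$ and $h$ costs $z\lesssim\beta$. Let $y'$ be the truncation of $y$ to $[-1,1]$, and let $y''=y-y'$. Lemma~\ref{lem:self}, applied to stage $h$ alone, and \eqref{eq:pot} give $\|S_h(y')\|^2_{\Lambda_h^{-1}}\lesssim\beta$.

Next, $|y''|\le y^2$, so $\sup_\pi\E_\pi|y''(s_{h+1})|\lesssim N^{-3/4}$. By \eqref{eq:lev} and \eqref{eq:mult},
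\[
\|S_h(y'')\|_{\Lambda_h^{-1}}\le\sqrt\kappa\sum_t|\eta_{t,h}(y'')|\lesssim\sqrt\kappa\,(N^{1/4}+H\beta)\lesssim1 .
\]
Summing over $h$ gives $\|W-f^0\|_*^2\lesssim H\beta$, which completes the proof.
\end{proof}

\begin{lemma}[One batch]\label{lem:batch}
Fix a stage $h$, $t\le T$, and the first $t$ experiments. Let $\|v\|_2\le1$ and $f\in\cF$.
\begin{itemize}
\item[(a)] $\sum_ia_i(v)^2\le3Hd$. The quantities $\chi,\nu,a_i,Y,D$ are bounded by $\poly$ and are $N^{\mathcal O(1)}$-Lipschitz in $v$.
\item[(b)] The variable $Z=Y(v,f)-\chi(v)\dotp{v,\mu_hf}$ satisfies
\[
|\E Z|\le1/N,\qquad\E Z^2\le N^{-2}+\E\sum_ia_i(v)^2f(s_i')^2.
\]
\item[(c)] Define the potential
\[
\Psi=5\log\det(A/\lambda)-\sum_i\omega_i(s_i')^2\|\phi_i\|^2_{M(s_i')^{-1}} .
\]
Add to the batch a transition $(x,s')$ with $s'\sim p_h(\cdot|x)$ and weight $\omega=\omega_{h,x,f}$. In expectation over $s'$, the potential increases by at least $D(\phi(x),\omega)+\nu(\phi(x))$.
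\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $M(s')\succeq A$, we have $|a_i(v)|\le3H\chi(v)\|v\|_{A^{-1}}\|\phi_i\|_{A^{-1}}\le\sqrt{3H}\|\phi_i\|_{A^{-1}}$. Moreover, $\sum_i\|\phi_i\|^2_{A^{-1}}\le d$. The other bounds follow from this and $t\le T$. The Lipschitz claim follows from $M(s')\succeq A\succeq N^{-4}I$.

(b) Condition on $x_1,\dots,x_t$. This fixes $\chi$, the functions $\omega_i$, and the map $M(\cdot)$. The states $s_i'$ are then independent, with laws $\phi_i^\top\mu_h$. Therefore
\begin{align*}
\E[Y(v,f)\mid x_1,\dots,x_t]&=\chi(v)\int f(s')\,v^\top M(s')^{-1}\sum_i\omega_i(s')\phi_i\phi_i^\top\,\mu_h(ds')\\
&=\chi(v)\dotp{v,\mu_hf}-\lambda\chi(v)\int f(s')\,v^\top M(s')^{-1}\mu_h(ds').
\end{align*}
We have $\chi(v)\|M(s')^{-1}v\|_2\le\lambda^{-1/2}$, and the total variations of the coordinates of $\mu_h$ sum to at most $d$. So the last term is at most $2Hd\sqrt\lambda\le1/N$ in absolute value. Under the conditioning, the $i$-th summand of $Y$ depends on $s_i'$ only. The conditional variance of $Y$ is thus at most the sum of the second moments of its summands.

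(c) Let $v=\phi(x)$. The log-determinant grows by $\log(1+\|v\|^2_{A^{-1}})\ge\nu(v)$. Each matrix $M(s_i')$ grows by $\omega(s_i')vv^\top$. By the Sherman--Morrison formula, the $i$-th term of the sum in $\Psi$ decreases by
\[
\omega_i(s_i')^2\,\frac{\omega(s_i')\,(v^\top M(s_i')^{-1}\phi_i)^2}{1+\omega(s_i')\|v\|^2_{M(s_i')^{-1}}}\ge\omega(s_i')\,a_i(v)^2 .
\]
The sum also gains a new term, which is at most $\omega(s')^2\|v\|^2_{(A+vv^\top)^{-1}}=\omega(s')^2\nu(v)$. By \eqref{eq:omega}, its mean is at most $4\nu(v)$. The expected increase of $\Psi$ is thus at least $5\nu(v)+D(v,\omega)-4\nu(v)$.
\end{proof}

\begin{lemma}[Variance-dependent confidence intervals]\label{lem:third}
Step~3 uses at most $2N$ episodes. W.h.p., $J^*(\psi)\lesssim dH\log N$, and for all $h$, $x$ and $f\in\cF$:
\begin{itemize}
\item[(a)] $|\overline Y_h(\phi(x),f)-\overline\chi_h(\phi(x))P_hf(x)|\le\rho_h(x,f)$;
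\item[(b)] if $\psi_h(x)\le T/(12H)$, then $\overline\chi_h(\phi(x))\ge1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:batch}(a), concentration over all $(h,v,f,\omega)$ reduces to a union bound over $[H]\times\cF\times\Omega$ and an $N^{-\mathcal O(1)}$-net of the unit ball. The log-cardinality is $\lesssim\beta$. Hoeffding's inequality then shows that $\poly$ batches give the accuracy required in item~1 of Step~3. The reward $\widehat\gamma_t$ is bounded by $\poly$ and is fixed before item~3. After rescaling, Lemma~\ref{lem:cover}(c) gives the accuracy required there. Constructing the experiments thus costs $\poly\le N$ episodes, and the final batches cost at most $N$.

Condition on a successful construction, and draw a fresh $T$-batch for the sake of the analysis. Let $\Psi_{t,h}$ be the potential of its first $t$ episodes at stage $h$. By Lemma~\ref{lem:batch}(c) and the choice of experiment $t+1$,
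\[
\sum_h\E[\Psi_{t+1,h}-\Psi_{t,h}]\ge J^{\pi_{t+1}}(\widehat\gamma_t)-\frac HT\ge J^*(\widehat\gamma_t)-\frac{H+1}T .
\]
We have $\Psi_{0,h}=0$ and $\Psi_{T,h}\le5d\log(1+T/\lambda)$. Summing over $t$ gives $\sum_tJ^*(\widehat\gamma_t)\lesssim dH\log N$. The round $t^*$ is within $2/T$ of the minimum, so $J^*(\psi)=H+TJ^*(\widehat\gamma_{t^*})\lesssim dH\log N$. Note also that $\gamma_{t^*,h}(x,f)\le\psi_h(x)/T$ for all $f$.

(a) Bernstein's inequality and Lemma~\ref{lem:batch}(b) give, w.h.p. and uniformly in $(h,v,f)$,
\[
|\overline Y_h(v,f)-\overline\chi_h(v)\dotp{v,\mu_hf}|\lesssim\sqrt{\frac{\beta T}N\,\E\sum_ia_i(v)^2f(s_i')^2}+\frac{\poly}N .
\]
Take $v=\phi(x)$. By \eqref{eq:omega}, the expectation is at most
\[
2H\sigma_h(x,f)\,\E D(\phi(x),\omega_{h,x,f})\le2H\sigma_h(x,f)\psi_h(x)/T.
\]
Since $\sigma_h,\psi_h\ge1$, the term $\poly/N$ is absorbed in $\rho_h(x,f)$.

(b) We have $1-\chi\le1-\chi^2\le3H\nu$. Hence $\E\chi(\phi(x))\ge1-3H\psi_h(x)/T\ge3/4$. By Hoeffding's inequality, $\overline\chi_h$ is uniformly within $1/4$ of its mean w.h.p.
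\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:upper}]
The algorithm explores for at most $4N$ episodes. Assume that all the events above hold, and fix any $r\in\fR$. Put
\[
e_h'=|\dotp{\phi,u_h-\mu_hW_{h+1}}|,\qquad\xi_h=\|\widehat\mu_hW_{h+1}-\mu_hW_{h+1}\|_{\Lambda_h}.
\]
The errors of Lemma~\ref{lem:vi} satisfy $e_h\le e_h'+1/N$. Let $\sigma_h(x)=\sigma_h(x,W_{h+1}-c)$, where $c$ is an integer nearest to $P_hW_{h+1}(x)$.

By \eqref{eq:coarse} and Lemma~\ref{lem:third}(a), the vector $\mu_hW_{h+1}$ belongs to $\mathcal K_h$. So does $u_h$, and projecting onto $\mathcal K_h$ does not increase the distance to $\mu_hW_{h+1}$. With Lemma~\ref{lem:third}(b), this gives three bounds:
\begin{align}
e_h'(x)&\le2b_h(x),\label{eq:e1}\\
e_h'(x)&\le\|\phi(x)\|_{\Lambda_h^{-1}}\,\xi_h,\label{eq:e2}\\
e_h'(x)&\le4C\sqrt{\beta H\sigma_h(x)\psi_h(x)/N}\qquad\text{if }\psi_h(x)\le T/(12H).\label{eq:e3}
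\end{align}

\emph{Consequences of the coarse bound.} By \eqref{eq:e1}, \eqref{eq:coarse} and Lemma~\ref{lem:vi},
\[
\sup_\pi\E_\pi(W_h-V_h^*)^2(s_h)\le\poly/N\le N^{-3/4}.
\]
Lemma~\ref{lem:chain} therefore gives $\sum_h\xi_h^2\lesssim H^{7/3}\beta\log^2(2H)$. Next, by \eqref{eq:sigma},
\[
\sigma_h^2\lesssim1+\Var_hV^*_{h+1}+P_h\big((W_{h+1}-V^*_{h+1})^2\big)+b_h .
\]
Since $P_hV^*_{h+1}\le V_h^*+1$, Lemma~\ref{lem:var} applies to $V^*$. Also $J^*(b)\le\sqrt{HJ^*(b^2)}\le1$. Hence $J^*(\sigma^2)\lesssim H^2$.

\emph{Three kinds of pairs.} At stage $h$, call $x$ \emph{rare} if $\psi_h(x)>T/(12H)$. Otherwise, call it \emph{covered} if $\|\phi(x)\|^2_{\Lambda_h^{-1}}\le\kappa$, and \emph{thin} if not. Let $I^{\rm rare}$, $I^{\rm cov}$ and $I^{\rm thin}$ be the indicators.

By Markov's inequality, $J^*(I^{\rm rare})\lesssim dH^2\log N/T\le\Gamma^{-c_1}$. Then \eqref{eq:e1}, \eqref{eq:coarse} and Cauchy--Schwarz give
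\[
J^*(e'I^{\rm rare})\le2\sqrt{J^*(b^2)J^*(I^{\rm rare})}\lesssim N^{-1/2}.
\]
On covered pairs, $\|\phi\|^2_{\Lambda_h^{-1}}=\kappa g_{N+1,h}$. By \eqref{eq:e2}, Cauchy--Schwarz and Lemma~\ref{lem:design},
\[
J^*(e'I^{\rm cov})\le\sqrt{\kappa J^*(g_{N+1})}\,\Big(\sum_h\xi_h^2\Big)^{1/2}\lesssim\sqrt{\frac{dH\log N}N}\;H^{7/6}\sqrt\beta\,\log(2H).
\]
On thin pairs, $g_{N+1,h}=1$, so $J^*(I^{\rm thin})\lesssim H^{2/3}$. By \eqref{eq:e3} and H\"older's inequality,
\[
J^*(e'I^{\rm thin})\lesssim\sqrt{\frac{\beta H}N}\,J^*(\psi)^{1/2}J^*(\sigma^2)^{1/4}J^*(I^{\rm thin})^{1/4}
\lesssim\sqrt{\frac{\beta H}N}\sqrt{dH\log N}\;H^{1/2}H^{1/6}.
\]
Adding the three bounds, we obtain for all $r\in\fR$ simultaneously
\[
J^*(e)\lesssim H^{5/3}\log(2H)\sqrt{d\beta\log N/N}.
\]
Take the least $N\ge3$ for which $N\ge\Gamma^{c_0}$ and this bound is at most $\epsilon/2$. It has the order claimed for $\tau$. By Lemma~\ref{lem:vi}, $\widehat\pi_r$ is $\epsilon$-optimal and $|\widehat V_1(s_0)-J^*(r)|\le\epsilon/2$.

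\emph{The expert's return.} Let $X=\sup_{r\in\fR}|\widehat J^E(r)-J^{\pi^E}(r)|$, and let $\widehat\phi_h$ be the average stage-$h$ feature of the demonstrations. Then
\[
\E X\le\sqrt d\sum_h\E\|\widehat\phi_h-\E\widehat\phi_h\|_2\le H\sqrt{d/\tau^E}.
\]
Replacing one trajectory changes $X$ by at most $2H/\tau^E$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
\[
X\le H\big(\sqrt d+\sqrt{2\log(2/\delta)}\big)/\sqrt{\tau^E}.
\]
This is at most $\epsilon/2$ for $\tau^E=\lceil16H^2(d+\log(2/\delta))/\epsilon^2\rceil$. The distance to $[L,U]$ is $1$-Lipschitz, so $|\widehat\cC(r)-\overline\cC(r)|\le\epsilon$ for all $r\in\fR$.
\end{proof}

\section{Discussion}

\paragraph{One reward and many rewards.}
For one known reward with values in $[0,1]$, \citet{he} and \citet{agarwal} obtain regret $\tO(d\sqrt{H^3K})$ over $K$ episodes, up to lower-order terms. Thus $\tO(H^3d^2/\epsilon^2)$ episodes suffice for small $\epsilon$. Theorem~\ref{thr:lower} shows that $\sqrt H$ known rewards can cost a further factor of $H^{1/4}$, up to logarithms. This disproves the conjecture of \citet{wagenmaker} for the leading term in $1/\epsilon$. In tabular MDPs, by contrast, the cost grows only logarithmically with the number of rewards \citep{li,chen}.

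\paragraph{Where the exponents come from.}
If $\kappa$ is tuned so that a policy meets about $m$ thin pairs per episode, our bounds for covered and thin pairs correspond to $H^4/m$ and $H^3\sqrt m$ episodes, in units of $d^2/\epsilon^2$. They balance at $m=H^{2/3}$. The hard instances have $m\approx\sqrt H$ informative transitions per episode, and they cost $H^3\sqrt m$ in the same units.

\section{Related Work}

\paragraph{Reward compatibility.}
The framework and the reduction to RFE are due to \citet{lazzati24,lazzati25}, who also treat the offline tabular setting. We keep their decomposition of $\overline\cC$ and their estimator of the expert's return. Controlling that estimator through feature expectations goes back to \citet{abbeel}.

\paragraph{Reward-free exploration.}
The tabular rate is $H^3|\cS|^2|\cA|/\epsilon^2$, with the upper bound due to \citet{menard} and lower bounds due to \citet{lazzati24} and \citet{ridel}. In Linear MDPs, \citet{wang} obtained $H^6d^3/\epsilon^2$, and \citet{wagenmaker} found the optimal dependence on $d$. The $H^4$ dependence of \citet{hu} was extended to general function approximation by \citet{gfa}.

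\paragraph{Techniques.}
Our hard instances combine the hypercube actions of \citet{zhou21} with waiting states like those of \citet{domingues}. Down-weighting samples of high leverage, as in Step~2, appears in \citet{zhou22}. Using the truncated leverage as an exploration reward follows \citet{wagenmaker}. Chaining is a classical method, and Step~3 is modeled on inverse-variance weighting in Poisson regression. We are not aware of earlier uses in RL of the line construction, of chaining over these time scales, or of a separate design matrix for each next state.

\section{Conclusion}

For IRL classification and RFE in Linear MDPs, we have shown that the horizon exponent of the leading term lies in $[13/4,10/3]$. The previously known range for RFE was $[3,4]$, and the previous guarantee for IRL classification had exponent $5$.

\textbf{Limitations.}~~The bounds still differ by $H^{1/12}$. Our algorithm searches over nets of exponential size, so, unlike those of \citet{lazzati25} and \citet{hu}, it is not computationally efficient. Its burn-in is a polynomial of large degree that we have not optimized. The upper bound is therefore an improvement only when $\epsilon$ is below an inverse polynomial in $d$, $H$ and $\log(1/\delta)$. The lower bound needs $d\ge4\sqrt H$ and uses exponentially many actions.

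\textbf{Future Directions.}~~The main open problem is the exact exponent. It also remains open whether a polynomial-time algorithm attains the rate of Theorem~\ref{thr:upper}.

\end{document}
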